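# The Critical Communication Ratio for Nash Equilibrium Seeking in Networked Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much silent time consensus-based Nash equilibrium seeking tolerates when all links fall silent together and the estimates are held meanwhile. The games have scalar actions and a $\beta$-strongly monotone, $L$-Lipschitz pseudo-gradient. The players share a gain that is fixed before the schedule, and all thresholds are taken in the small-gain limit. On every strongly connected digraph, convergence for all such games and schedules requires an average communication ratio of at least
$$\vartheta_0=\frac{\Lambda_0}{\Lambda_0+\beta},\qquad \Lambda_0=\max_{h>0}\frac{\log(1-2\beta h+L^2h^2)}{2h}.$$
Any larger ratio suffices if the communication windows are long enough, or if the weights on observed actions are suitably reduced. Without either measure, short windows make the threshold depend on the network. For fixed $\beta<L$ and $N$ players, the tolerable silent fraction tends to $1-\vartheta_0$ on large complete graphs, has order $1/\log N$ on the directed ring, and is $N^{-1/2+o(1)}$ on the worst weighted digraphs. The last effect requires nonlinearity: for quadratic games the fraction is at least of order $1/\log^2N$ on every strongly connected digraph, whatever its edge weights.

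**Keywords:** Nash equilibrium seeking, Networked games, Intermittent communication, Critical communication ratio

## 1 Introduction

In distributed Nash equilibrium seeking, each player estimates the other actions by consensus and follows the gradient of its payoff at the estimate. Under strong monotonicity and continuous communication, this succeeds when the gradient gain is small [2, 3]. Real links are interrupted, so one needs to know what share of the time they must be available.

Zhai, Yuan and Su [1] studied the dynamics of [2] with the estimates held during silent periods. They replaced bounds on individual communication windows by a bound $\vartheta$ on the average communication ratio (ACR). They obtained convergence for $\vartheta>\mu_2/(\mu_1+\mu_2)$, where $\mu_1$ and $\mu_2$ are decay and growth rates of a Lyapunov function. Conditions of this kind go back to switched systems with unstable modes [4] and are standard for denial-of-service attacks [5]. Attacks have also been studied in games [6]. Other work bounds the sampling period [7], identifies games suited to asynchronous play [8], or counts rounds when the designer decides when to communicate [9, 10]. To our knowledge, two questions remain open.

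1) What ratio is actually needed? The condition of [1] is only sufficient, and its constants depend on the solution of a Lyapunov equation for the network.

2) Are short windows harmless? The purpose of the ACR is to allow windows of any length, but the cost of this freedom is unknown.

This paper answers both questions for the dynamics of [1] with a common small gain. The contributions are as follows.

1) The threshold $\vartheta_0$ is found in closed form. No network does better. Every network attains it with long windows (Theorem 1) and approaches it for arbitrary windows once the observation weights are reduced (Theorem 2). The tolerable silent fraction $1-\vartheta_0$ is about $2.485\,\beta/L$ when $L/\beta$ is large.

2) With the weights of [1], short windows have a cost. For fixed $\beta<L$, the cost vanishes on large complete graphs (Theorem 2), is a factor of order $\log N$ on the directed ring (Theorem 3), and is a factor $N^{1/2+o(1)}$ on the worst networks (Theorem 5).

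3) For quadratic games the cost is $O(\log^2N)$ on every network, independently of spectral gap, balance and edge weights (Theorem 4). The proof rests on a bound for the matrix of absorption probabilities of an arbitrary irreducible Markov chain.

Several classical ideas are used: extremal norms [11], Rademacher–Menshov chaining and the logarithmic growth of triangular truncation [12], random landmarks [13], and an anti-concentration bound for hitting times [14].

Section 2 formulates the problem. Section 3 states and proves the results. Section 4 evaluates the threshold, and Section 5 concludes.

*Notations:* $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_{\rm tr}$ the sum of singular values. The symbol $\circ$ denotes the entrywise product, $\mathbf 1$ the all-ones vector, and $D^+$ the upper right derivative. Logarithms are natural unless a base is shown. Constants $C,c>0$ may depend on the network, $\beta$ and $L$, but not on the gain or the schedule.

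## 2 Problem Formulation

### 2.1 Graph Theory

There are $N\ge2$ players. Player $i$ listens to player $j$ with weight $a_{ij}\ge0$, and $a_{ii}=0$. The Laplacian is $\mathcal L=\mathrm{diag}(\sum_ka_{ik})-(a_{ij})$.

**Assumption 1.** The digraph is strongly connected.

We also use observation weights $b_{ij}\ge0$, positive exactly when $a_{ij}>0$. **Unless stated otherwise, $b_{ij}=a_{ij}$, as in [1].** Put $H_j=\mathcal L+\mathrm{diag}(b_{1j},\dots,b_{Nj})$ and
$$S_{ij}(s)=(e^{-sH_j}\mathbf 1)_i,\qquad W_{ij}(s)=1-S_{ij}(s).$$
Let $X_t$ be the Markov chain with jump rates $a_{ik}$. Let $\tau_j$ be the first ring of a clock with intensity $b_{X_tj}$, at which time we say that the chain *reads* $j$. Then $W_{ij}(s)=\mathbb P_i(\tau_j\le s)$. By Assumption 1, $\tau_j$ is almost surely finite, so $-H_j$ is Hurwitz.

### 2.2 Game Theory

Player $i$ chooses $x_i\in\mathbb R$ to maximize a $C^2$ payoff $f_i(x)$. Let $F_i=-\partial f_i/\partial x_i$.

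**Assumption 2.** There are constants $0<\beta\le L$ such that, for all $x,x'$,
$$(x-x')^\top(F(x)-F(x'))\ge\beta|x-x'|^2,\qquad |F(x)-F(x')|\le L|x-x'|.$$

Such a game has a unique Nash equilibrium, which we translate to $0$. A game is *quadratic* if $F(x)=Jx$ for a matrix $J$.

The number $\Lambda_0$ defined in the abstract satisfies
$$L/4\le\Lambda_0\le L/2,\qquad |x-hF(x)|\le e^{\Lambda_0h}|x|\quad(h\ge0).\tag{1}$$
For the lower bound take $h=4/L$, and for the upper bound use $\log(1+u^2)\le u$. The last inequality follows by expanding the square.

### 2.3 Intermittent Communication

A schedule is a sequence $0=t_0<s_0<t_1<s_1<\cdots$ tending to infinity. Put $\sigma=1$ on the *windows* $[t_m,s_m)$ and $\sigma=0$ on the *silences* $[s_m,t_{m+1})$. Player $i$ keeps an estimate $y_i\in\mathbb R^N$, and
$$\dot x_i=-\epsilon F_i(y_i),\qquad \dot y_{ij}=-\sigma(t)\Big(\sum_ka_{ik}(y_{ij}-y_{kj})+b_{ij}(y_{ij}-x_j)\Big).\tag{2}$$
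For $b=a$, this is the law of [1] with equal gains.

**Definition 1.** Let $\mathcal M(t)=\int_0^t\sigma$. The ACR of a schedule is $\liminf_{t\to\infty}\mathcal M(t)/t$.

**Definition 2.** The *critical ratio* $\vartheta_\epsilon$ is the infimum of those $\vartheta\in[0,1]$ for which all solutions of (2) tend to $0$, for every game satisfying Assumption 2 and every schedule with ACR above $\vartheta$. Define $\Lambda^\pm\in[0,\infty]$ by
$$\liminf_{\epsilon\to0}\vartheta_\epsilon=\frac{\Lambda^-}{\Lambda^-+\beta},\qquad \limsup_{\epsilon\to0}\vartheta_\epsilon=\frac{\Lambda^+}{\Lambda^++\beta}.$$
Restricting to quadratic games defines $\Lambda^\pm_{\rm q}\le\Lambda^\pm$.

Thus a value $\Lambda$ corresponds to the tolerable silent fraction $\beta/(\Lambda+\beta)$.

**Remark 1.** The ACR inequality in [1] is written for all time intervals but is used only on intervals $[0,t)$. Our divergent schedules are periodic. They satisfy $\mathcal M(t)\ge\vartheta t$ for all $t$, with $\vartheta$ arbitrarily close to the stated ratio, so the results also hold for that reading. As in [1], the admissible gain does not depend on the schedule.

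## 3 Main Results

Assumptions 1 and 2 hold throughout. Let $z_{ij}=y_{ij}-x_j$, with rows $z_i$ and columns $z_{\cdot j}$, and let $\mathbf F(x,z)=(F_i(x+z_i))_i$. Then (2) becomes
$$\dot x=-\epsilon\mathbf F(x,z),\qquad \dot z_{\cdot j}=-\sigma H_jz_{\cdot j}-\dot x_j\mathbf 1.\tag{3}$$
Let $\mathcal P_s$ multiply column $j$ by $e^{-sH_j}$. Then $\mathcal P_s(\mathbf 1v^\top)=S(s)\,\mathrm{diag}(v)$.

Choose a norm $|z|_P\ge|z|$ with $|\mathcal P_sz|_P\le e^{-cs}|z|_P$. Since $|\mathbf F(x,z)-F(x)|\le L|z|$,
$$D^+|x|\le-\epsilon\beta|x|+\epsilon L|z|_P,\qquad D^+|z|_P\le-\sigma c|z|_P+C\epsilon(|x|+|z|_P).\tag{4}$$
Every convergence result below establishes, for each $\eta>0$ and all small $\epsilon$, an estimate
$$|x(t)|+|z(t)|\le C_\eta\, e^{-\epsilon(\beta-\eta)\mathcal M(t)+\epsilon(\Lambda+\eta)(t-\mathcal M(t))}\,(|x(0)|+|z(0)|).\tag{5}$$
This gives exponential convergence whenever the ACR exceeds $(\Lambda+\eta)/(\Lambda+\beta)$.

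**Lemma 1.** *Let $\Lambda>0$, and let $V$ be a norm on pairs $(x,z)$ such that*
$$V(x,0)=|x|\le V(x,z),\qquad V(x,\mathcal P_sz)\le V(x,z).$$
*Suppose $D^+V\le\epsilon\Lambda V$ during silence, for every game in a given class. Then (5) holds for that class and all schedules.*

*Proof.* Directional derivatives of a norm are subadditive, so $D^+V\le\epsilon\Lambda V$ also holds in windows. For small $\rho>0$, put
$$U=\max\{(1+\rho^2)|x|,\ V+\rho|z|_P\}.$$
If the first term attains the maximum, then $|z|_P\le\rho|x|$. By (4), its derivative is at most $-\epsilon(\beta-L\rho)U$.

If the second term attains the maximum, then $V\le|x|+C|z|_P$ gives $U\le C\rho^{-2}|z|_P$. Its derivative is therefore at most
$$\epsilon(\Lambda+C\rho)U-\sigma c\rho^3U.$$
Choose $\rho$ small and then $\epsilon$ small. We obtain $D^+U\le-\epsilon(\beta-\eta)U$ in windows and $D^+U\le\epsilon(\Lambda+\eta)U$ in silences. Integration gives (5). ∎

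**Lemma 2.** *Suppose a norm $\|\cdot\|_*$ on arrays satisfies*
$$|\mathbf F(x,z)-F(x)|\le L\|z\|_*,\qquad \|S(s)\,\mathrm{diag}(v)\|_*\le\Gamma|v|$$
*for every game in a class and all $x,z,v,s$. Then (5) holds for that class with $\Lambda=L(1+\Gamma)$.*

*Proof.* Take $V=|x|+\sup_{s\ge0}\|\mathcal P_sz\|_*$. Then $|\dot x|\le\epsilon LV$. In silence $\dot z=-\mathbf 1\dot x^\top$, so $D^+V\le(1+\Gamma)|\dot x|$. Apply Lemma 1. ∎

For lower bounds we use *episodes*. An episode consists of silences of lengths $h_0/\epsilon,\dots,h_n/\epsilon$, separated by windows of fixed lengths $s_1,\dots,s_n$. Its *duration* is $\bar h=\sum_rh_r$.

The effect of each silence is independent of $\epsilon$. As $\epsilon\to0$, the effect of window $r$ tends to $(x,z)\mapsto(x,\mathcal P_{s_r}z)$. In this limit, starting from $z=0$, the estimates during silence $r$ are
$$y_{ij}=x_j(0)+\sum_{r'<r}W_{ij}(s_{r'+1}+\dots+s_r)\,\Delta_{r'}x_j,\tag{6}$$
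where $\Delta_{r'}x$ is the change of $x$ in silence $r'$. Let $E$ be the resulting map from $x(0)$ to the final action profile.

**Lemma 3.** *Let a group of permutations of the players, possibly trivial, preserve the network and commute with $F$. Suppose $\mathbf F$ is linear on the subspace of states fixed by the group. On the fixed action profiles write $F(x)=Jx$. If $e^{-tJ}E$ has spectral radius above $1$ there, with $t>0$, then for all small $\epsilon$ some periodic schedule has an exponentially growing solution. Its ACR tends to $t/(t+\bar h)$.*

*Proof.* Alternate a window of length $t/\epsilon$ with the episode. The fixed subspace is invariant, and the dynamics on it are linear.

For bounded initial states, (4) gives $|z|\le Ce^{-cs}+O(\epsilon)$ at time $s$ into the long window. The transition matrix of that window therefore tends to $(x,z)\mapsto(e^{-tJ}x,0)$. Hence the period matrix has a limit with the same nonzero eigenvalues as $e^{-tJ}E$. Eigenvalues are continuous, which proves the claim. ∎

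### 3.1 Intermittent Communication with Long Windows

**Theorem 1.** *The following hold for every network and all observation weights.*

*(a) $\Lambda^-_{\rm q}\ge\Lambda_0$. More precisely, for $\vartheta<\vartheta_0$ and all small $\epsilon$, a quadratic game diverges under a periodic schedule with ACR above $\vartheta$ and windows of length proportional to $1/\epsilon$.*

*(b) For $\vartheta>\vartheta_0$ there is $\tau_0$ such that, for all small $\epsilon$, every schedule with ACR at least $\vartheta$ and all windows of length at least $\tau_0$ gives exponential convergence in every game.*

*Proof.* (a) Let $\omega=\sqrt{L^2-\beta^2}$. Let $J$ equal $\beta I$ except that $J_{12}=-J_{21}=\omega$. Use a single silence of duration $h$, where $h$ attains $\Lambda_0$. Then $E=I-hJ$, and $e^{-tJ}E$ has an eigenvalue of modulus $e^{\Lambda_0h-\beta t}$. Apply Lemma 3 with $t$ slightly below $\Lambda_0h/\beta$.

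(b) Put $U=|x|+8|z|_P$ and $U'=|x|+\rho|z|_P$. A silence of length $h/\epsilon$ sends $x$ to $x-h\mathbf F(x,z)$. By (1), the values at its end satisfy
$$|x^+|\le e^{\Lambda_0h}|x|+Lh|z|_P,\qquad |z^+|_P\le|z|_P+Ch(|x|+|z|_P).$$
Since $L\le4\Lambda_0$, choosing $\rho\le1$ with $C\rho\le\eta$ gives $(U')^+\le e^{(\Lambda_0+\eta)h}U$.

In a window, compare (4) with the corresponding $2\times2$ linear system, whose off-diagonal coefficients are nonnegative. Its eigenvalues are $-\epsilon\beta+O(\epsilon^2)$ and $-c+O(\epsilon)$. Its spectral projections are within $O(\epsilon)$ of the coordinate projections. After a window of length $\tau$, therefore,
$$U^+\le e^{-\epsilon(\beta-\eta/2)\tau}\Big[(1+C\epsilon)|x|+(8e^{-c\tau/2}+C\epsilon)|z|_P\Big].$$
For large $\tau_0$, small $\epsilon$ and $\tau\ge\tau_0$, this is at most $e^{-\epsilon(\beta-\eta)\tau}U'$.

Alternating the two bounds proves (5) with $\Lambda=\Lambda_0$ at the ends of windows. The same displayed bounds extend it to all times, at the cost of a constant factor. ∎

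### 3.2 Intermittent Communication with Arbitrary Windows

A short window refreshes the estimates only partly. The next theorem shows that this costs almost nothing if all estimates are refreshed at nearly the same rate.

**Theorem 2.** *(a) On any network, let $\pi$ be the stationary distribution of $X_t$, and choose $b_{ij}=\delta a_{ij}/\sum_k\pi_ka_{kj}$ with $\delta>0$. Then*
$$\Lambda_0\le\Lambda^-\le\Lambda^+\le\Lambda_0+C\delta,$$
*with $C$ independent of $\delta$. Hence, on every network, the infimum of the small-gain critical ratio over all observation weights is exactly $\vartheta_0$.*

*(b) Let $b=a$, with unit weights and all in-degrees and out-degrees equal to $d$. Let $\lambda_2$ be the second smallest eigenvalue of $(\mathcal L+\mathcal L^\top)/2$. Then*
$$\Lambda_0\le\Lambda^-\le\Lambda^+\le\Lambda_0+24L\sqrt d/\lambda_2.$$
*On the complete graph the last term is at most $24L/\sqrt N$.*

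*Proof.* The lower bounds are Theorem 1(a).

*Step 1: an extremal norm.* Let $\mathcal J=\{J:\|J\|\le L,\ J+J^\top\succeq2\beta I\}$. This set is convex. Averaging the Jacobian of $F$ along a segment shows that $F(y)\in\mathcal Jy$. Define
$$V_0(x,y)=\sup_{h\ge0,\ J\in\mathcal J}e^{-\Lambda_0h}|x-hJy|.$$
By (1), $V_0(x,x)=V_0(x,0)=|x|\le V_0(x,y)$. Taking $J=LI$ and $h=1/L$ gives $|y|\le3V_0(x,y)$, so $V_0$ is a norm. By convexity, moving $y$ toward $x$ does not increase it.

For $J'\in\mathcal J$ we have $tJ'+hJ\in(t+h)\mathcal J$, and so
$$V_0(x-tJ'y,\,y)\le e^{\Lambda_0t}V_0(x,y).\tag{7}$$

*Step 2: perturbation.* Suppose there are $\gamma,\Delta>0$ and functions $\bar S_j(s)$ such that, for all $j$ and $s$,
$$|S_{\cdot j}(s)-\bar S_j(s)\mathbf 1|\le\Delta,\qquad|\bar S_j(s)-e^{-\gamma s}|\le\Delta.\tag{8}$$
We show that $\Lambda^+\le\Lambda_0+24L\Delta$.

Adjoin an auxiliary error $\bar z\in\mathbb R^N$ with $\dot{\bar z}=-\sigma\gamma\bar z-\dot x$ and $\bar z(0)=0$. Let $\mathcal P_s$ act on it by $e^{-\gamma s}$. Then (4) and Lemma 1 apply unchanged to the enlarged error $(z,\bar z)$. Define
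$$\|z\|_\circ=\inf_{u\in\mathbb R^N}\big(|u|+|z-\mathbf 1u^\top|\big),\qquad V_1=\sup_{s\ge0}\|\mathcal P_sz-e^{-\gamma s}\mathbf 1\bar z^\top\|_\circ,$$
$$V=V_0(x,x+\bar z)+4V_1.$$
This norm satisfies the displayed conditions of Lemma 1.

During silence, $\bar y=x+\bar z$ is constant, and the Lipschitz bound gives $|\mathbf F(x,z)-F(\bar y)|\le LV_1$. By (7) and (8),
$$D^+V_0\le\epsilon(\Lambda_0V_0+LV_1),\qquad D^+V_1\le2\Delta|\dot x|\le2\epsilon\Delta L(3V_0+V_1).$$
Since $L\le4\Lambda_0$, we get $D^+V\le\epsilon(\Lambda_0+24L\Delta)V$, as required.

*Step 3: verification of (8).* Write $S_{\cdot j}=\bar S_j\mathbf 1+r$, and recall that its entries lie in $[0,1]$.

In (a), take $\bar S_j=\pi^\top S_{\cdot j}$. Then $r(0)=0$ and $r'=-\mathcal Lr+O(\delta)$ on $\ker\pi^\top$, where $-\mathcal L$ is Hurwitz. Thus $r=O(\delta)$ and $\bar S_j'=-\delta\bar S_j+O(\delta^2)$. This gives (8) with $\gamma=\delta$ and $\Delta=O(\delta)$.

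In (b), take $\bar S_j$ to be the mean. Then $D^+|r|\le-\lambda_2|r|+\sqrt d$, so $|r|\le\sqrt d/\lambda_2$. Also
$$\Big|\bar S_j'+\frac dN\bar S_j\Big|\le\frac{\sqrt d\,|r|}N\le\frac d{N\lambda_2}.$$
This gives (8) with $\gamma=d/N$ and $\Delta=\sqrt d/\lambda_2$. ∎

### 3.3 The Directed Ring

The simulations of [1] use a directed ring. On a large ring, estimates at different distances have different ages, and short windows become harmful.

**Theorem 3.** *On the directed ring with unit weights,*
$$\frac{\sqrt{L^2-\beta^2}}{60}\log\frac N4-\beta\ \le\ \Lambda^-_{\rm q}\ \le\ \Lambda^+\ \le\ L\big(2+\sqrt2\,\lceil\log_2N\rceil\big).$$

*Proof.* Number the players $0,\dots,N-1$, with $a_{i,i-1}=1$ modulo $N$.

*Upper bound.* Put $n=\lceil\log_2N\rceil$ and
$$\|z\|_*=|z_0|+\sum_{l=0}^{n-1}\Big(\sum_r|z_{r+2^l}-z_r|^2\Big)^{1/2},$$
where $r\ge0$ runs over the multiples of $2^{l+1}$ with $r+2^l<N$.

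Telescope $F_i(x+z_i)-F_i(x)$ along the rows with indices $2^l\lfloor i/2^l\rfloor$, for $l=0,\dots,n$. At level $l$, all players in $[r+2^l,r+2^{l+1})$ compare the same two points. Their squared increments sum to at most $L^2|z_{r+2^l}-z_r|^2$. Hence $|\mathbf F(x,z)-F(x)|\le L\|z\|_*$.

The chain moves backward around the ring and can read $j$ only at $j+1$. So $S_{ij}(s)$ is nondecreasing as $i$ runs through $j+1,\dots,j+N$. Each column of $S(s)$ therefore has total variation at most $2$, with entries in $[0,1]$. Each level contributes at most $\sqrt2|v|$ to $\|S(s)\,\mathrm{diag}(v)\|_*$. Apply Lemma 2 with $\Gamma=1+\sqrt2\,n$.

*Lower bound.* Assume the stated bound is positive. Let $K$ be the circulant matrix with $K_{ij}=k_{i-j}$, where $k_0=0$ and $k_d=N^{-1}\cot(\pi d/N)$. It is skew-symmetric and $K\mathbf 1=0$. The identity $\sum_dk_d\sin(2\pi ld/N)=1-2l/N$, valid for $0<l<N$, gives $\|K\|\le1$. Take $J=\beta I-\omega K$ with $\omega=\sqrt{L^2-\beta^2}$.

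On shift-invariant states write $x_i=\xi$ and $y_{j+d,j}=\zeta_d$ for $1\le d\le N$. Consider episodes made of many silences of duration $h'$, separated by windows of length $uh'$. By the Lie product formula, as $h'\to0$ they approximate the flow of
$$\xi'=-\beta\zeta_N+\omega\sum_{d<N}k_d\zeta_d,\qquad\zeta_1'=u(\xi+\zeta_N-2\zeta_1),\qquad\zeta_d'=u(\zeta_{d-1}-\zeta_d)\quad(d\ge2).$$
Let $G(p)$ be the transfer function from $\xi$ to the right side of the first equation. With $r=N/(N+1)$,
$$G(u/N)=\chi:=-\beta w_N+\omega\sum_{d<N}k_dw_d,\qquad w_d=r^{d-1}w_1,\qquad(2+1/N)w_1=1+w_N.$$
Here $1/3\le w_1\le1$, and $\chi$ does not depend on $u$.

Pair $d$ with $N-d$. Every pair contributes a nonnegative amount. For $d\le N/4$,
$$k_d\ge\frac1{4d},\qquad w_d-w_{N-d}\ge\tfrac13e^{-1/4}(1-2^{-1/2})>\tfrac1{15}.$$
Thus $\chi\ge(\omega/60)\log(N/4)-\beta>0$.

Choose $u=N\chi$, so that $G(\chi)=\chi$. Starting from $\xi=\zeta_d=1$, the Laplace transform of $\xi-1$ is $-\beta/[p(p-G(p))]$, which has a pole at $\chi$. For each $0<\chi'<\chi$, some episode therefore multiplies $\xi$ by more than $e^{\chi'\bar h}$ in modulus. Since $J\mathbf 1=\beta\mathbf 1$, Lemma 3 applies with $t=\chi'\bar h/\beta$. ∎

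### 3.4 Quadratic Games on Arbitrary Networks

For quadratic games, no network is much worse than the ring.

**Theorem 4.** *There is an absolute constant $C_0$ such that, on every strongly connected digraph with arbitrary weights $b=a$,*
$$\Lambda^+_{\rm q}\le C_0L(1+\log N)^2.$$

*Proof.* All constants in this proof are absolute. Use Lemma 2 with the norm
$$\|z\|_*=\sup_{\|J\|\le1}\Big|\Big(\sum_jJ_{ij}z_{ij}\Big)_i\Big|.$$
Since $J\circ S=J-J\circ W$, it suffices to show $\|J\circ W(s)\|\le C(1+\log N)^2\|J\|$.

Fix unit vectors $u,v$, and write $\widetilde B=\mathrm{diag}(u)\,B\,\mathrm{diag}(v)$ for any matrix $B$. Then $|u^\top(J\circ B)v|\le\|J\|\,\|\widetilde B\|_{\rm tr}$. We therefore bound $\|\widetilde W(s)\|_{\rm tr}$.

*Step 1: characteristic functions.* For real $\theta$, let $\Psi_{ij}=\mathbb E_ie^{\mathrm i\theta\tau_j}$. We claim that
$$\|\widetilde\Psi\|_{\rm tr}\le9(1+\log N).\tag{9}$$
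Draw $m\ge1$ independent players from the distribution $(v_j^2)_j$, and call their set $A$. Let $T$ be the time at which the chain first visits $A$, and $T_j$ the time at which it first visits $j$. The matrix
$$R_{ij}=\sum_{a\in A}\mathbb E_i\big[e^{\mathrm i\theta T};X_T=a\big]\Psi_{aj}$$
has rank at most $m$. By the strong Markov property,
$$|\Psi_{ij}-R_{ij}|\le2\,\mathbb P_i(\tau_j\le T).$$

Let $j\notin A$ and $i\ne j$. Reading $j$ and jumping to $j$ have the same intensity, because $b=a$. Hence
$$\mathbb P_i(\tau_j<T_j\wedge T)=\mathbb P_i(T_j<\tau_j\wedge T).$$
It follows that $\mathbb P_i(\tau_j\le T)\le2\,\mathbb P_i(T_j<T)$. This last inequality is trivial for $i=j$. Since also $|\Psi_{ij}-R_{ij}|\le2$,
$$|\Psi_{ij}-R_{ij}|^2\le8\,\mathbb P_i(T_j<T)\qquad(j\notin A).$$
Replace the columns of $R$ indexed by $A$ with those of $\Psi$. The rank is now at most $2m$, and the last inequality holds for all $j$.

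Draw $j$ as one more independent sample from $(v_j^2)_j$. Given the path of the chain, the $m+1$ samples are exchangeable. So $j$ is visited strictly before all the others with probability at most $1/(m+1)$. For some choice of $A$, therefore, $|\widetilde\Psi-\widetilde R|^2\le8/(m+1)$.

The singular values $\varsigma_1\ge\varsigma_2\ge\cdots$ of $\widetilde\Psi$ consequently satisfy
$$(m+1)\,\varsigma_{3m+1}^2\le\sum_{l>2m}\varsigma_l^2\le\frac8{m+1}.$$
This also holds for $m=0$, since $|\widetilde\Psi|\le1$. Summing the bounds $\varsigma_{3m+1}\le\sqrt8/(m+1)$ in groups of three proves (9).

*Step 2: anti-concentration.* The density of $\tau_j$ under $\mathbb P_i$ is $g_i(s)=(e^{-sH_j}a_{\cdot j})_i$. The semigroup property gives the continuous-time form of the bound in [14]:
$$s\,g_i(s)=\sum_k\int_0^s(e^{-tH_j})_{ik}\,g_k(s-t)\,dt\le\sum_k\int_0^\infty g_k=N.\tag{10}$$

*Step 3: Fourier inversion.* Let $s>0$ and $\delta=N^{-2}$. Let $\psi$ be the even trapezoid equal to $1$ on $[-s,s]$ and vanishing outside $[-(1+\delta)s,(1+\delta)s]$. Then
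$$|\hat\psi(\theta)|\le C\min\{s,\ |\theta|^{-1},\ (s\delta\theta^2)^{-1}\},$$
so $\int|\hat\psi|\le C(1+\log N)$.

Put $B_{ij}=\mathbb E_i\psi(\tau_j)$. By Fourier inversion and (9), $\|\widetilde B\|_{\rm tr}\le C(1+\log N)^2$. By (10), $|B_{ij}-W_{ij}(s)|\le N\delta=1/N$. Hence
$$\|\widetilde B-\widetilde W(s)\|_{\rm tr}\le\sqrt N\,|\widetilde B-\widetilde W(s)|\le1,$$
which completes the proof. ∎

### 3.5 Nonlinear Games on Arbitrary Networks

In a nonlinear game, players with different estimates can be subject to different Jacobians. This changes the worst case from polylogarithmic to polynomial.

**Theorem 5.** *On every network, $\Lambda^+\le L(1+\sqrt N)$. Conversely, fix $\beta<L$ and $\eta>0$. For every sufficiently large $N$, some strongly connected weighted digraph on $N$ players, with $b=a$, has $\Lambda^-\ge N^{1/2-\eta}$.*

*Proof.* The upper bound is Lemma 2 with the Frobenius norm.

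*Step 1: the network.* Fix $k\ge1$. Let $m$ be large and even, and put $n=\binom m{m/2}$. A unit of level $0$ is a single player. For $1\le l\le k$, a unit of level $l$ consists of $m$ units of level $l-1$, its *children*, and $n$ new players of level $l$. The new players $i_I$ are indexed by the sets $I$ of $m/2$ children. The new edges are as follows.

- Player $i_I$ listens with weight $p_l$ to every player in the children belonging to $I$.
- Every player in every child listens with weight $q_l$ to every $i_I$.

The network is one unit of level $k$. It is strongly connected and has $n^{1+o(1)}$ players as $m\to\infty$.

*Step 2: the game.* The *signal* of a level-$0$ unit is its action. The signal of a higher unit is $n^{-1/2}\sum_Ix_{i_I}$. If the children of a unit have signals $u_1,\dots,u_m$, put
$$T_{i_I}(x)=\Big(\min_{a\in I}u_a-\max_{a\notin I}u_a\Big)_+-\Big(\min_{a\notin I}u_a-\max_{a\in I}u_a\Big)_+.$$
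For a player of level $0$, let $T_i(x)$ be $m^{-k/2}$ times the signal of the top unit.

On each linear piece, the block $(T_{i_I})_I$ has at most two nonzero entries, of the form $\pm(u_a-u_{a'})$. The signals are orthonormal linear functionals, and each enters only one block of $T$. Thus $T$ is $2$-Lipschitz. Set
$$F(x)=L_0x-L_1T(x),\qquad L_0=\frac{L+\beta}2,\qquad L_1=\frac{L-\beta}4.$$
This map satisfies Assumption 2. It comes from the payoffs $f_i=-L_0x_i^2/2+L_1x_iT_i(x)$, since $T_i$ does not depend on $x_i$. Smoothness is restored in Step 5.

Permutations of the children of any unit, with the induced permutations of the sets $I$, generate a symmetry group that is transitive on each level. In a state fixed by this group, player $i_I$ has one common estimate of $u_a$ for $a\in I$ and another for $a\notin I$. Then $T_{i_I}(y_{i_I})$ is the difference of these two estimates. So $\mathbf F$ is linear on the fixed states.

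Let $Y_0$ be the common level-$0$ signal. For $l\ge1$, let $Y_l$ be $m^{-k/2}$ times the common level-$l$ signal. With coordinate vectors $\mathbf e_0,\dots,\mathbf e_k$, the matrix of Lemma 3 is
$$J=L_0I-L_1\mathbf e_0\mathbf e_k^\top.$$

*Step 3: weights and windows.* Choose $p_1,s_1,q_1,p_2,s_2,q_2,\dots$ in this order. Take each $s_r$ so large that, in the network built so far, all reading probabilities are close to their limits. Take all later weights so small that their edges are unlikely to be used within time $s_1+\dots+s_r$.

Consider a player $i_I$ of level $l$ and a player $j$ of level $l-1$ in child $a$ of the same unit. During silence $r$, the coefficients $W_{i_Ij}$ in (6) are then arbitrarily close to the following values.

- For $r<l$, the value is $0$, because the chain has not moved.
- For $r=l$, it is $0$ if $a\notin I$, and a number $w_l\in[1/m,1]$ if $a\in I$.
- For $r>l$, it is $1$, because the unit is strongly connected.

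For the middle case, note that the chain enters a uniformly chosen child in $I$ and stays there. If $l\ge2$, it reads every player of that child, so $w_l\ge2/m$. If $l=1$, it reads $j$ before its first jump with probability $2/(m+2)$.

We compute with these limiting values. A spectral radius above $1$ persists for sufficiently close actual values.

*Step 4: amplification.* Use $k+1$ silences, each of duration $h$, separated by the windows $s_1,\dots,s_k$. For a player of level $l\ge1$, the term $T$ acts only during silence $l$. There it changes $Y_l$ by $hG_l$ times the total preceding change of $Y_{l-1}$, where
$$G_1=L_1\sqrt n\,w_1m^{-k/2},\qquad G_l=L_1\sqrt n\,w_l\quad(l\ge2).$$
Each $G_l$ equals $n^{1/2+o(1)}$. Choose $h$ so that
$$h^{k+1}G_1\cdots G_k=Q:=9(k+1)/L_1.$$
Then $h=n^{-k/(2k+2)+o(1)}$ and $hG_l\to\infty$.

Let $Y$ be the initial value, and put $v=-L_0\mathbf e_0+L_1\mathbf e_k$ and $\rho_l=h\prod_{r=1}^l(hG_r)$. Silence $0$ changes $Y_0$ by $\rho_0v^\top Y$. While the preceding increments are $O(|Y|)$, all terms other than the amplifications contribute $O(h|Y|)$. By induction, the change of $Y_l$ by the end of silence $l$ is
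$$\rho_l\big(v^\top Y+o(|Y|)\big).$$
Since $\rho_l\to0$ for $l<k$ and $\rho_k=Q$, we obtain $E\to I+Q\mathbf e_kv^\top$.

For $t=2/L_0$,
$$\mathrm{tr}(e^{-tJ}E)\longrightarrow e^{-2}(k+1-QL_1)=-8e^{-2}(k+1).$$
As $8e^{-2}>1$, this matrix of size $k+1$ has spectral radius above $1$ for large $m$. Lemma 3, whose proof needs only a Lipschitz $F$, gives divergent schedules whose silent fraction tends to a value $O(h)$.

*Step 5: smoothness and size.* Convolve $T$ with a smooth, compactly supported radial kernel. This preserves the Lipschitz constant and the symmetry, and it changes $T$ by a bounded amount. On the fixed subspace we now have an unstable periodic linear system with a bounded perturbation. Pairing with an expanding left eigenvector of the period matrix shows that it still has unbounded solutions.

For a given large $N$, take the largest $m$ for which the network fits. Add the remaining players with $T_i=0$, joined in both directions to all others by a sufficiently small common weight. The conclusion of Step 4 is unaffected, and $N=n^{1+o(1)}$. Thus $\Lambda^-\ge N^{k/(2k+2)-o(1)}$. Choosing $k$ large completes the proof. ∎

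**Remark 2.** These thresholds concern the law (2), in which actions keep moving during silence. If the players can detect silence and freeze their actions, the schedule only changes the time scale, and no positive ratio is needed.

## 4 Numerical Values

The threshold $\vartheta_0$ depends only on $L/\beta$. The following rounded values come from evaluating its formula.

| $L/\beta$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| $\Lambda_0/L$ | 0.278 | 0.326 | 0.367 | 0.383 | 0.400 |
| $\vartheta_0$ | 0.218 | 0.395 | 0.647 | 0.793 | 0.976 |

Even a perfectly conditioned game needs communication more than a fifth of the time against the worst schedule. As $L/\beta\to\infty$, the ratio $\Lambda_0/L$ tends to $\max_{u>0}\log(1+u^2)/(2u)\approx0.4024$. This gives $1-\vartheta_0\approx2.485\,\beta/L$.

The five-player energy consumption game of [1] has $J=2.1I+0.1\,\mathbf 1\mathbf 1^\top$. Thus $\beta=2.1$, $L=2.6$ and $\vartheta_0\approx0.267$. By Theorem 1, any larger ratio suffices for this game with long enough windows and a small enough gain.

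## 5 Conclusions

For consensus-based Nash equilibrium seeking with held estimates and a common small gain, the best attainable critical ratio on every strongly connected digraph is $\vartheta_0$. It is approached with long windows or with reduced observation weights.

With the original weights and arbitrary windows, the tolerable silent fraction for fixed $\beta<L$ falls to order $1/\log N$ on the directed ring and to $N^{-1/2+o(1)}$ on the worst networks. For quadratic games, the worst case lies between orders $1/\log^2N$ and $1/\log N$. Closing this logarithmic gap, and finding the critical ratio at gains that are not small, remain open.
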